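# Coordination without disclosure: Private equilibrium selection and estimation on finite domains from almost linearly many samples

Claude

*Autonomous unpublished manuscript*

When a person's privacy depends on who else contributes to a database, participation is a coordination game. We ask how many people must be surveyed to announce its best equilibrium under differential privacy. We allow $N$ agents with independent types from an unknown distribution on a set of size $U$, and arbitrary bounded payoffs that do not decrease as the crowd grows. For every fixed integer $H$, and constant privacy and accuracy parameters, $N^{1+1/H}\,\mathrm{polylog}(NU)$ respondents suffice to announce an approximate Bayes-Nash equilibrium containing the best exact one. Some games need $\Omega(N\log U)$.

This follows from a general theorem about estimation. Every $m$-sample estimator with finitely many outputs, on a domain of size $U$ and with values in *any* metric space, has an $\varepsilon$-differentially private counterpart that uses $m^{1+1/H}\,O(\log mU)^H/\varepsilon$ samples and increases the error by a factor of at most $2H+1$. The standard general bound is quadratic in $m$. Both results concern sample size, and our algorithms are not computationally efficient.

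## 1. INTRODUCTION

People who share their data often rely on the company they keep. One person may want many fellow participants. Another may want several neighbors, or enough people with similar records that she does not stand out. Each will contribute only if she expects the right others to do so, and a useful database can fail to form because nobody knows what to expect.

Ghosh and Ligett [2013] introduced this game and showed that it can have several equilibria with very different turnout. In their model, the distribution of privacy requirements is common knowledge, requirements are independent of data, and only the number of participants matters. They close by asking how an analyst could share information to select the best equilibrium, and what happens on networks or with correlated data.

A natural remedy is to survey the population and announce which types should participate. But the announcement is itself a computation on sensitive data. Telling a rare type that she will have company may reveal a respondent of that type. The survey therefore needs a privacy guarantee of its own.

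Without privacy, a few simulated crowds of size $N$ suffice. With privacy, the difficulty is that payoffs are arbitrary monotone functions of an entire crowd. Standard tools treat each simulated crowd as one enormous record. If the dependence on the number of types is to be polylogarithmic, they need about $N^2$ respondents under pure differential privacy and $N^{3/2}$ under approximate differential privacy. Must private coordination involve polynomially more people than the game itself?

**Our contributions.** We show that it need not. Consider any monotone participation game with payoffs in $[-1,1]$ and independent types from an unknown distribution on $U$ values. For every integer $1\le H\le\log_2N$, an $\varepsilon$-differentially private mediator can survey

$$\frac{N^{1+1/H}}{\varepsilon\eta^4}\cdot O\!\left(\log\frac{NU}{\eta\beta}\right)^{H+8}$$

people and, with probability $1-\beta$, announce an $\eta$-equilibrium containing the best exact equilibrium (Theorem 4.3). The guarantee holds for all types at once, however rare, and a person's data may be arbitrarily correlated with her requirement. For constant $\varepsilon,\eta,\beta$ and $\log U=N^{o(1)}$, the survey has size $N^{1+o(1)}$. The exponent $1$ cannot be improved (Proposition 4.4).

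The main step applies well beyond games. Suppose that $m$ samples from a domain of size $U$ suffice to estimate some quantity to error $\alpha$ in some metric. For every $1\le H\le\log_2m$, we show that

$$m^{1+1/H}\cdot O(\log mU)^H/\varepsilon$$

samples suffice to estimate it to error $(2H+1)\alpha$ under pure differential privacy (Theorem 3.5). There is no assumption on dimension, convexity, sensitivity or robustness. On domains of polynomial size, therefore, privacy raises the exponent of the sample complexity by an arbitrarily small amount, if a constant factor in the error is allowed.

The idea is to estimate a richer object than the answer: a list that contains good answers for nearby distributions too. We show that producing such a list is again an estimation problem, needing only four times as many samples. We can then form lists of lists, and descend through them privately.

### 1.1. Related work

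Private mediators have been constructed for correlated equilibria of large games [Kearns et al. 2014], for congestion games [Rogers and Roth 2014], and for equilibrium selection in aggregative games [Cummings et al. 2015]. They use only the players' own reports, and need each player to have a small effect on the others. We use a larger survey, and let a single participant determine another's payoff. Cummings et al. [2016] obtain private coordination by selecting among short messages, which corresponds to our case $H=1$. Bassily et al. [2026] study data sharing in which the privacy levels are themselves chosen by the participants.

For general estimation, the baseline is sample-and-aggregate [Nissim et al. 2007] with the exponential mechanism [McSherry and Talwar 2007], run over the outputs on all small databases as in Blum et al. [2013]. It uses $O(m^2\log U/\varepsilon)$ samples. For averages of functions of $m$ records, private multiplicative weights [Hardt and Rothblum 2010] on the domain of $m$-tuples gives exponent $3/2$ with approximate privacy. These are the best general bounds we know that are polylogarithmic in $U$. Other reductions use additional structure, such as robustness and the dimension of the output [Asi et al. 2023; Hopkins et al. 2023], total variation loss [Bun et al. 2019; Afzali et al. 2026], or monotonicity of a statistic [Brown et al. 2026].

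Several of our ingredients are borrowed. The score in §3.3 is an inverse sensitivity score [Asi and Duchi 2020]. Lemma 3.1 is a reverse hypercontractive inequality in the sense of Borell [1982] and Mossel et al. [2013], and its use of two samples is inspired by Talagrand's [1995] control by several points. In §4 we use generalized core numbers [Matula and Beck 1983; Batagelj and Zaveršnik 2002] and random thresholds as in Impagliazzo et al. [2022]. To our knowledge, the lifting construction and the two main theorems are new.

## 2. MODEL

Throughout, $X$ is a finite set of size $U\ge2$, and $C$ denotes an absolute constant.

### 2.1. The participation game

There are $N\ge2$ agents, whose *types* are drawn independently from an unknown distribution $P$ on $X$. A type may encode an agent's data, her privacy requirement and her location in a network. An agent who stays out receives payoff $0$. A participant of type $\tau$ receives $v(\tau,S)\in[-1,1]$, where $S$ is the multiset of the other participants' types. The function $v$ is public, and our only assumption about it is *monotonicity*: adding a member to $S$ never decreases $v(\tau,S)$.

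A symmetric strategy is a set $Y\subseteq X$ of participating types. The expected payoff from participating against it is

$$u(\tau,Y)=\mathbb E_{S\sim P^{N-1}}\big[v(\tau,S\cap Y)\big],$$

where $S\cap Y$ keeps the members of $S$ whose types lie in $Y$. This is nondecreasing in $Y$.

*Definition 2.1.* A set $Y$ is an *equilibrium* if $Y=\{\tau:u(\tau,Y)\ge0\}$. It is an *$\eta$-equilibrium* if $u(\tau,Y)\ge-\eta$ for all $\tau\in Y$ and $u(\tau,Y)<0$ for all $\tau\notin Y$.

By monotonicity, one equilibrium contains all the others [Tarski 1955]. We call it the *best* equilibrium.

**Examples.** Let $p(\tau,S)$ be any privacy loss that is nonincreasing in $S$, and let $r(\tau)>0$ be a requirement. The game of Ghosh and Ligett, with finitely many requirements, has $v=r-p$ up to scaling, with $p$ proportional to $1/(|S|+1)$. Taking $v=\max\{-1,1-p/r\}$ measures each loss relative to the agent's own requirement. Taking $v=\mathbf 1[p\le r]-0.99$ describes an agent who tolerates a one percent chance of a violation. The loss may count only neighbors, or depend on the other participants' data.

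### 2.2. Modeling privacy

An algorithm $\mathcal A$ is *$\varepsilon$-differentially private* [Dwork et al. 2006] if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]$ for all events $E$ and all databases $D,D'$ that differ in one record. Privacy parameters add under adaptive composition.

A *mediator* receives the types of $M$ respondents, drawn independently from $P$, and publishes a set $Y$. It must be private on all inputs. We take the reports as given; privacy ensures that a false report changes the probability of any announcement by a factor of at most $e^\varepsilon$.

We use the exponential mechanism [McSherry and Talwar 2007] in the following form. Suppose each member $z$ of a finite list $\mathcal L$ has a nonnegative score that changes by at most $\Delta$ when one record changes. Choosing $z$ with probability proportional to $\exp(-\varepsilon\,\mathrm{score}(z)/(2\Delta))$ is $\varepsilon$-differentially private. If some score is zero, then with probability at least $1-\beta$ the chosen score is at most $(2\Delta/\varepsilon)\ln(|\mathcal L|/\beta)$.

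## 3. PRIVATE ESTIMATION

For product distributions $\mathbf P=P_1\times\dots\times P_n$ and $\mathbf Q=Q_1\times\dots\times Q_n$ on $X^n$, let

$$d(\mathbf P,\mathbf Q)=\sum_{i=1}^n\mathrm{TV}(P_i,Q_i).$$

This is a metric, and it bounds the total variation distance between $\mathbf P$ and $\mathbf Q$. We write $\mathbf P^k$ for the product of $k$ copies of $\mathbf P$.

We will split the database into $m$ blocks of $t$ records, and let $\mathbf P$ pick one random record from each block. Given $e^b$ candidates that include a good answer for $\mathbf P$, the exponential mechanism can find an answer that is good for some $\mathbf Q$ with $d(\mathbf P,\mathbf Q)\approx b/(\varepsilon t)$. Ordinarily this is useless once the distance exceeds $1$. Our aim is to turn such an answer into a much shorter list of candidates.

### 3.1. Resampling

For $n\ge2$ and $x,x'\in X^n$, let $K_{x,x'}$ be the following product distribution on $X^n$. Coordinate $i$ is uniform on $X$ with probability $1/n$, and otherwise is $x_i$ or $x_i'$ with equal probability. Write $K_{x,x'}\phi$ for the mean of $\phi$ under it.

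The next lemma says that this distribution reaches any event that is likely under a nearby product distribution. The failure probability can be made arbitrarily small using only two samples.

LEMMA 3.1. *Let $\gamma=1/(3\ln(2nU)+12)$. Let $\mathbf P,\mathbf Q$ be product distributions on $X^n$, let $\phi:X^n\to[0,1]$, and let $0<\kappa<1$. With probability at least $1-\kappa$ over independent $x,x'\sim\mathbf P$,*

$$K_{x,x'}\phi\ \ge\ \Big(\kappa\,e^{-1-d(\mathbf P,\mathbf Q)}\,\mathbb E_{\mathbf Q}\phi\Big)^{1/\gamma}.$$

PROOF. For a nonnegative random variable $G$, let $\mathcal H[G]=1/\mathbb E[1/G]$ be its harmonic mean, taken to be zero if $G$ vanishes with positive probability. We prove that

$$\mathcal H\big[(K_{x,x'}\phi)^\gamma\big]\ \ge\ e^{-1-d(\mathbf P,\mathbf Q)}\,\mathbb E_{\mathbf Q}[\phi^\gamma].\tag{1}$$

The lemma follows from Markov's inequality and $\phi^\gamma\ge\phi$.

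*One coordinate.* Keep the noise rate $\delta=1/n$, and consider a single coordinate with marginals $P,Q$. We claim that every $\phi:X\to[0,\infty)$ satisfies

$$\mathcal H\big[(K_{x,x'}\phi)^\gamma\big]\ \ge\ e^{-\delta-\mathrm{TV}(P,Q)}\,\mathbb E_Q[\phi^\gamma].\tag{2}$$

This is trivial for $\phi=0$, so by scaling assume that $\max\phi=1$. Let $g=\ln(\phi+\delta/U)$. Its values lie in an interval of length $\Lambda=\ln(2nU)$. The uniform average of $\phi$ is at least $1/U$, so $K_{x,x'}\phi\ge(1-\delta)e^Z$, where

$$Z=\ln\frac{e^{g(x)}+e^{g(x')}}2=\frac{g(x)+g(x')}2+\ln\cosh\frac{g(x)-g(x')}2.$$

For $z\ge0$ we have $\tanh z\ge1-4/(2+z)^2$, and integrating gives $\ln\cosh z\ge z^2/(2+z)$. Let $\bar g$ and $\nu$ be the mean and variance of $g$ under $P$. Then

$$\mathbb EZ\ \ge\ \bar g+\frac{\mathbb E(g(x)-g(x'))^2}{8+2\Lambda}\ =\ \bar g+3\gamma\nu.$$

Since $Z$ lies between $g(x)$ and $g(x')$, we also have $\mathrm{Var}\,Z\le\mathbb E(Z-\bar g)^2\le2\nu$. Now $\gamma\Lambda\le1/3$, and $e^z\le1+z+z^2$ for $|z|\le1$. Therefore

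$$\mathbb Ee^{-\gamma Z}\le e^{-\gamma\mathbb EZ+2\gamma^2\nu}\le e^{-\gamma\bar g-\gamma^2\nu},\qquad\mathbb E_Pe^{\gamma g}\le e^{\gamma\bar g+\gamma^2\nu}.$$

Hence $\mathcal H[e^{\gamma Z}]\ge\mathbb E_Pe^{\gamma g}$. The values of $e^{\gamma g}$ are within a factor $e^{1/3}<2$ of each other, so

$$\mathbb E_Q\phi^\gamma\le\mathbb E_Qe^{\gamma g}\le(1+\mathrm{TV}(P,Q))\,\mathbb E_Pe^{\gamma g}.$$

Together with $(1-\delta)^\gamma\ge e^{-\delta}$, this proves (2).

*Many coordinates.* A harmonic mean over independent variables can be taken one variable at a time. Let $K'$ and $\mathcal H'$ act on coordinates $2,\dots,n$, and let $c=e^{-\delta-\mathrm{TV}(P_1,Q_1)}$. Applying (2) to the first coordinate, and then using concavity of the harmonic mean, gives

$$\mathcal H[(K\phi)^\gamma]\ \ge\ c\,\mathcal H'\big[\mathbb E_{w\sim Q_1}(K'\phi(w,\cdot))^\gamma\big]\ \ge\ c\,\mathbb E_{w\sim Q_1}\mathcal H'\big[(K'\phi(w,\cdot))^\gamma\big].$$

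Repeating this for the remaining coordinates proves (1), since $n\delta=1$. □

### 3.2. Lifting a statistic

*Definition 3.2.* A *statistic* is a randomized map $f:X^n\to V$, where $V$ is a finite set with a reflexive and symmetric relation $\sim$, called *agreement*. Let $\mathrm{dist}$ be the path distance in the graph of $\sim$. A *run* of $f$ on $\mathbf P$ is its output on an input drawn from $\mathbf P$.

We say that $f$ is *consistent* on $\mathbf P$ if two independent runs agree with probability at least $3/4$. A point $z\in V$ is *$a$-accurate* for $(f,\mathbf P)$ if a run is within distance $a$ of $z$ with probability at least $1/2$.

If $f$ is consistent on $\mathbf P$ and $y,y'$ are independent runs, then

$$\Pr[y\sim y'\text{ and }y\text{ is 1-accurate}]\ \ge\ 1/4,\tag{3}$$

because a point that is not 1-accurate agrees with $y'$ with probability less than $1/2$.

Define the *checked* statistic $f^\circ$ on $X^{2n}$ as follows. It runs $f$ on each half of its input, with independent coins. It returns the first output if the two agree, and a blank otherwise.

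Let $\gamma$ be the constant of Lemma 3.1 for $2n$ coordinates, and fix integers $\lambda\ge29/\gamma$ and $\ell\ge2$. The *lift* $f^\uparrow$ is the following statistic on $X^{4n}$. It reads its input as a pair $x,x'\in X^{2n}$, draws $W_2,\dots,W_\ell$ independently from $K_{x,x'}$, and returns the sequence

$$\sigma=(\sigma_2,\dots,\sigma_\ell),\qquad\sigma_j=f^\circ(W_j).$$

Say that $\sigma'$ *covers* $\sigma$ if every nonblank $\sigma_j$ with $j^\lambda\le\ell$ agrees with some nonblank $\sigma'_{j'}$ with $j'\le j^\lambda$. Two sequences agree if each covers the other.

Late entries of a lift come from very atypical inputs, on which $f$ may behave arbitrarily. The check ensures that the surviving outputs can nevertheless be found again from an independent sample.

LEMMA 3.3. *For every statistic $f$ and every product distribution $\mathbf P$ on $X^n$, the lift $f^\uparrow$ is consistent on $\mathbf P^4$.*

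PROOF. Let $\sigma,\sigma'$ be independent runs. Let $\mathbf P_+$ be obtained from $\mathbf P$ by making each coordinate uniform with probability $1/(2n)$. After averaging over $x,x'$, each $W_j$ has law $\mathbf P_+^2$. In particular its two halves are independent. Also $d(\mathbf P^2,\mathbf P_+^2)\le1$.

Let $\mu$ be the law of a run of $f$ on $\mathbf P_+$, and let $\Gamma(y)=\{z:z\sim y\}$. Fix $j\ge2$ with $j^\lambda\le\ell$, put $\kappa=j^{-7}$, and define

$$G=\{z:\mu(\Gamma(z))\ge\kappa\},\qquad G'=\{y:\mu(\Gamma(y)\cap G)\ge\kappa\}.$$

For $y,z$ drawn independently from $\mu$,

$$\Pr[y\sim z,\ y\notin G']\ \le\ \Pr[y\sim z,\ z\notin G]+\Pr[y\sim z,\ z\in G,\ y\notin G']\ \le\ 2\kappa.$$

Here we condition on $z$ in the first term and on $y$ in the second. So, except with probability $2\kappa$, the entry $\sigma_j$ is blank or belongs to $G'$.

Condition on $\sigma_j=y\in G'$, and let $\phi(W)=\Pr[f^\circ(W)\in\Gamma(y)]$. Then

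$$\mathbb E_{\mathbf P_+^2}\phi=\sum_{z\in\Gamma(y)}\mu(z)\,\mu(\Gamma(z))\ge\kappa^2.$$

The input of $\sigma'$ is independent of $y$. By Lemma 3.1, except with probability $\kappa$ over that input, each entry of $\sigma'$ lies in $\Gamma(y)$ with conditional probability at least $(e^{-2}\kappa^3)^{1/\gamma}\ge j^{-28/\gamma}$.

These entries are conditionally independent. Since $\lambda\ge28/\gamma+8$, those at positions up to $j^\lambda$ all miss $\Gamma(y)$ with probability at most

$$\exp\big(-(j^\lambda-1)j^{-28/\gamma}\big)\le\exp(-j^7)\le\kappa.$$

Thus covering fails at position $j$ with probability at most $4j^{-7}$. Summing over $j$ and both directions gives at most $8\sum_{j\ge2}j^{-7}<1/4$. □

The second property of the lift is that an accurate sequence for the *wrong* distribution has an early entry that is accurate for the *right* one.

LEMMA 3.4. *Let $f$ be consistent on $\mathbf P$, and let $d(\mathbf P,\mathbf Q)\le k$. Suppose that the sequence $z$ is $a$-accurate for $(f^\uparrow,\mathbf Q^4)$, and that $J=\exp(\lambda^{a+1}(k+1))\le\ell$. Then some entry of $z$ at a position at most $J$ is $(a+1)$-accurate for $(f,\mathbf P)$.*

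PROOF. Let $\phi(W)$ be the probability that $f^\circ(W)$ is nonblank and 1-accurate for $(f,\mathbf P)$. By (3), $\mathbb E_{\mathbf P^2}\phi\ge1/4$. Apply Lemma 3.1 with $x,x'$ drawn from $\mathbf Q^2$, which is within distance $2k$ of $\mathbf P^2$. With probability at least $3/4$,

$$K_{x,x'}\phi\ge\big(e^{-1-2k}/16\big)^{1/\gamma}\ge e^{-4(k+1)/\gamma}.$$

Let $j_0=\lfloor e^{\lambda(k+1)}\rfloor$, so that $(j_0-1)e^{-4(k+1)/\gamma}\ge2$. A run of $f^\uparrow$ on $\mathbf Q^4$ then has a 1-accurate entry at a position at most $j_0$, with probability at least $\frac34(1-e^{-2})>\frac12$. It is within distance $a$ of $z$ with probability at least $\frac12$. Some sequence $\sigma$ therefore has both properties.

Follow a path of at most $a$ agreements from $\sigma$ to $z$, tracking this entry. Each step replaces the entry by one that agrees with it, and replaces its position $j$ by at most $j^\lambda$. These bounds never exceed $j_0^{\lambda^a}\le J\le\ell$, so the covering condition applies at every step. The final entry is within distance $a$ of a 1-accurate point, and is thus $(a+1)$-accurate. □

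### 3.3. Shrinking the list

We can now prove the estimation theorem. Its finiteness assumption holds automatically for deterministic estimators.

THEOREM 3.5 (PRIVATE ESTIMATION). *Let $m\ge2$, and let $A$ be a randomized map from $X^m$ to a metric space with metric $\rho$, having finitely many possible outputs. Let $\alpha\ge0$ and $0<\varepsilon\le1$, and let $1\le H\le\log_2m$ be an integer. There is an $\varepsilon$-differentially private algorithm that uses at most*

$$m^{1+1/H}\,(C\log(mU))^H/\varepsilon$$

*records and has the following property. For every distribution $P$ on $X$ and every point $\theta$ with*

$$\Pr_{W\sim P^m}[\rho(A(W),\theta)\le\alpha]\ge0.99,$$

*its output on independent samples from $P$ is within $(2H+1)\alpha$ of $\theta$ with probability at least $0.8$.*

PROOF. Set

$$\lambda=\big\lceil29(3\ln(m^3U)+12)\big\rceil,\quad B=(4\lambda)^H,\quad R=m^{1/H},\quad t=\lceil16HBR/\varepsilon\rceil,\quad\ell=\lceil e^{Bm}\rceil.$$

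We use $mt$ records, which is within the stated bound.

Let $f_0=A$, where two outputs agree if their $\rho$-distance is at most $2\alpha$. For $1\le h\le H-1$, let $f_h=f_{h-1}^\uparrow$, a statistic on $4^hm$ coordinates. Since $4^H\le m^2$, our $\lambda$ is large enough for all of these lifts. For a product distribution $\mathbf Q$ on $X^m$, call $z$ *good for $\mathbf Q$ at level $h$* if it is $(H-h)$-accurate for $(f_h,\mathbf Q^{4^h})$.

*The algorithm.* Split the records into $m$ blocks of size $t$, and let $\mathbf P$ be the product of their empirical distributions. Form a list $\mathcal L_{H-1}$ by running $f_{H-1}$ twelve times on every possible input. This does not use the data. Then, for $h=H-1,\dots,0$:

1. Discard from $\mathcal L_h$ every point that is good for no $\mathbf Q$ at level $h$. If nothing remains, stop with an arbitrary fixed output.
2. Choose $z_h\in\mathcal L_h$ by the exponential mechanism, with privacy parameter $\varepsilon/H$, with $\Delta=1/t$, and with
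$$\mathrm{score}(z)=\min\{d(\mathbf P,\mathbf Q):z\text{ is good for }\mathbf Q\text{ at level }h\}.$$
3. If $h\ge1$, let $\mathcal L_{h-1}$ consist of the nonblank entries of $z_h$ at positions at most $\exp(BR^h)$.

The output is $z_0$. The minimum in step 2 exists because it is taken over a nonempty compact set.

*Privacy.* Changing one record moves $\mathbf P$ by at most $1/t$ in the metric $d$, and so changes every score by at most $1/t$. Each list depends on the data only through earlier selections. The $H$ selections compose to give $\varepsilon$-differential privacy.

*Accuracy.* Averaged over the database, a draw from $\mathbf P$ has law $P^m$. By Markov's inequality, with probability at least $0.9$ the database satisfies

$$\Pr_{W\sim\mathbf P}[\rho(A(W),\theta)\le\alpha]\ge0.9.\tag{4}$$

Fix such a database. Then $f_0$ is consistent on $\mathbf P$, and every other $f_h$ is consistent on $\mathbf P^{4^h}$ by Lemma 3.3.

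We maintain the invariant that $\mathcal L_h$ contains a point that is good for $\mathbf P$ at level $h$. By (3), there is an input on which $f_{H-1}$ returns a 1-accurate point with probability at least $1/4$. So the invariant holds initially, except with probability $(3/4)^{12}<1/20$.

Every list satisfies $\ln|\mathcal L_h|\le BR^{h+1}$. For the first list this follows from $\ln12+4^{H-1}m\ln U\le Bm$, and for the others from step 3. If the invariant holds at level $h$, some score is zero. Hence, except with probability $1/(20H)$,

$$\mathrm{score}(z_h)\le\frac{2H}{\varepsilon t}\big(BR^{h+1}+\ln(20H)\big)\le\frac{R^h}4.$$

That is, $z_h$ is good for some $\mathbf Q$ with $d(\mathbf P,\mathbf Q)\le R^h/4$.

If $h\ge1$, apply Lemma 3.4 to $f_{h-1}$ and the distributions $\mathbf P^{4^{h-1}}$ and $\mathbf Q^{4^{h-1}}$, with $a=H-h$ and $k=4^{h-2}R^h$. It gives an entry of $z_h$ that is good for $\mathbf P$ at level $h-1$. The logarithm of its position is at most

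$$\lambda^{H-h+1}(4^{h-2}R^h+1)\le BR^h\le\ln\ell.$$

This entry belongs to $\mathcal L_{h-1}$, so the invariant continues.

With probability at least $0.9$, we therefore reach a point $z_0$ that is $H$-accurate for $(A,\mathbf Q)$, where $d(\mathbf P,\mathbf Q)\le1/4$. A run of $A$ on $\mathbf P$ is then within path distance $H$ of $z_0$ with probability at least $1/4$. By (4), some such output is also within $\alpha$ of $\theta$. Hence $\rho(z_0,\theta)\le2\alpha H+\alpha$. The overall success probability is at least $0.81$. □

When $U$ is polynomial in $m$, choosing $H$ near $\sqrt{\log m/\log\log m}$ gives sample size

$$m\cdot\exp\!\big(O(\sqrt{\log m\,\log\log m})\big)/\varepsilon.$$

For averages, the factor $2H+1$ in the error can be absorbed by sampling more. This extends private query release from linear queries to arbitrary functions of many records.

COROLLARY 3.6. *Let $g_1,\dots,g_q:X^k\to[0,1]$, let $\alpha,\varepsilon\in(0,1]$, and let $1\le H\le\log_2k$ be an integer. With probability $0.8$, all the means $\mathbb E_{P^k}g_j$ can be estimated to error $\alpha$ under $\varepsilon$-differential privacy from $m^{1+1/H}(C\log(mU))^H/\varepsilon$ samples, where $m=O(kH^2\alpha^{-2}\log(2q))$.*

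PROOF. By Hoeffding's inequality, averages over $m/k$ disjoint tuples all have error at most $\alpha/(2H+1)$ with probability $0.99$. Apply Theorem 3.5 in the maximum norm. □

## 4. EQUILIBRIUM ANALYSIS

We cannot apply Theorem 3.5 to the best equilibrium directly, since an arbitrarily small change in $P$ can make it collapse. We instead estimate how close each type is to dropping out.

### 4.1. Characterizing the best equilibrium

Let $w(\tau,Y)$ be any real function that is nondecreasing in $Y$. Call $Y$ *$s$-stable* if $w(\tau,Y)\ge s$ for all $\tau\in Y$. The *core number* of a type is

$$c_w(\tau)=\max_{Y\ni\tau}\ \min_{\tau'\in Y}w(\tau',Y).$$

LEMMA 4.1. *The set $\{\tau:c_w(\tau)\ge s\}$ is the largest $s$-stable set, and is the best equilibrium for the payoffs $w-s$.*

PROOF. This set $Y$ is the union of all $s$-stable sets, so it is $s$-stable by monotonicity. If some $\tau\notin Y$ had $w(\tau,Y)\ge s$, then $Y\cup\{\tau\}$ would also be $s$-stable, which is impossible. Thus $Y$ is an equilibrium for $w-s$. Every other equilibrium is $s$-stable, and so is contained in $Y$. □

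A *bonus* is a function $b:X\to\mathbb R$. We write $u+b$ for the payoffs $u(\tau,Y)+b(\tau)$. Although there are $2^U$ strategies, a few crowds determine all the core numbers.

LEMMA 4.2. *Fix a bonus $b$ and $\alpha>0$, and let $L=\lceil2\alpha^{-2}\ln(200U^2)\rceil$. There is a deterministic estimator that uses $(N-1)L$ samples and, for every $P$, is within $\alpha$ of $c_{u+b}$ in the maximum norm with probability at least $0.99$.*

PROOF. Put $w=u+b$. Form $L$ crowds of $N-1$ samples, and define $\hat w$ by replacing the expectation in $u$ with the average over these crowds. Then $\hat w$ is nondecreasing in $Y$. The estimator returns $c_{\hat w}$.

For the analysis, let $X_1=X$, let $\tau_i$ minimize $w(\cdot,X_i)$ over $X_i$, and let $X_{i+1}=X_i\setminus\{\tau_i\}$. We claim that

$$c_w(\tau_j)=\max_{i\le j}w(\tau_i,X_i).$$

For the lower bound, use the set $X_i$, which contains $\tau_j$. For the upper bound, take any $Y\ni\tau_j$ and let $\tau_i$ be its member of smallest index. Then $i\le j$ and $Y\subseteq X_i$, so $w(\tau_i,Y)\le w(\tau_i,X_i)$.

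The sets $X_i$ do not depend on the sample. By Hoeffding's inequality, with probability at least $0.99$ we have $|\hat w-w|\le\alpha$ on all $U^2$ pairs $(\tau,X_i)$. The same two arguments, applied to $\hat w$ with the same sets, then give $|c_{\hat w}(\tau_j)-c_w(\tau_j)|\le\alpha$. □

### 4.2. Selecting the equilibrium

Thresholding approximate core numbers need not produce an equilibrium, because a type just above the threshold may depend on a type placed just below it. We repair this with small bonuses and penalties that push every core number away from the threshold. These are only used in the calculation, and nothing is paid to the agents.

THEOREM 4.3 (PRIVATE COORDINATION). *Consider any game as in §2.1. Let $\varepsilon,\eta\in(0,1]$ and $\beta\in(0,1/2]$, and let $1\le H\le\log_2N$ be an integer. There is an $\varepsilon$-differentially private mediator with at most*

$$\frac{N^{1+1/H}}{\varepsilon\eta^4}\left(C\log\frac{NU}{\eta\beta}\right)^{H+8}$$

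*respondents such that, for every $P$, with probability at least $1-\beta$ its announcement $Y$ is exactly the best equilibrium for $u+b$, for some $b:X\to[0,\eta]$. In particular, $Y$ is an $\eta$-equilibrium that contains the best equilibrium for $u$.*

PROOF. Let $T=\lceil\log_2(2U/\beta)\rceil$ and $\zeta=\eta/(8T)$. Start with the constant bonus $b_1=\eta/2$. In stage $i=1,\dots,T$, write $c_i=c_{u+b_i}$ and proceed as follows.

1. Using fresh respondents, privately compute $\hat c_i$ such that $\|\hat c_i-c_i\|_\infty\le\zeta$, except with probability $\beta/(2T)$.
2. Draw $s_i$ uniformly from $[-2\zeta,2\zeta]$, and let $Y_i=\{\tau:\hat c_i(\tau)\ge s_i\}$.
3. Set $b_{i+1}=b_i-s_i+2\zeta$ on $Y_i$, and $b_{i+1}=b_i-s_i-2\zeta$ elsewhere.

The announcement is $Y_T$.

*Sample size and privacy.* For step 1, apply Theorem 3.5 to the estimator of Lemma 4.2 with $\alpha=\zeta/(2H+1)$. Repeat it $O(\log(T/\beta))$ times on disjoint samples and take coordinatewise medians. Each respondent enters just one private call, and everything else depends on her only through its output. The mediator is therefore $\varepsilon$-differentially private.

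Write $\Lambda=\log(NU/(\eta\beta))$. There are $O(\Lambda^2)$ calls, each with $m=(N-1)L\ge N$ and $L=O(H^2\Lambda^3/\eta^2)$. The stated bound follows from $m^{1+1/H}\le N^{1+1/H}L^2$ and $\log(mU)=O(\Lambda)$.

*Correctness.* Let $D_i=\{\tau:|c_i(\tau)-s_i|\le\zeta\}$ be the set of doubtful types. Suppose that all the estimates are accurate. We claim that $D_{i+1}\subseteq D_i$.

First let $c_i(\tau)>s_i+\zeta$, and put $Y=\{\tau':c_i(\tau')\ge c_i(\tau)\}$. This set is contained in $Y_i$. By Lemma 4.1, each of its members has $(u+b_i)(\cdot,Y)>s_i+\zeta$, and hence $(u+b_{i+1})(\cdot,Y)>3\zeta$. So $c_{i+1}(\tau)>3\zeta$.

Next let $c_i(\tau)<s_i-\zeta$. Let $Y'$ be the largest $(s_i-\zeta)$-stable set for $u+b_i$. It contains $Y_i$ and excludes $\tau$. For any $Y\ni\tau$, the set $Y\cup Y'$ is therefore not $(s_i-\zeta)$-stable. By monotonicity, a member $\tau'$ that violates stability lies in $Y\setminus Y'$, and satisfies

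$$(u+b_i)(\tau',Y)\le(u+b_i)(\tau',Y\cup Y')<s_i-\zeta.$$

Since $\tau'\notin Y_i$, we get $(u+b_{i+1})(\tau',Y)<-3\zeta$. As $Y$ was arbitrary, $c_{i+1}(\tau)<-3\zeta$.

In both cases $\tau\notin D_{i+1}$, because $|s_{i+1}|\le2\zeta$. This proves the claim.

Whatever happens before $s_i$ is drawn, a given type falls in $D_i$ with probability at most $1/2$. So the probability that some type lies in all of $D_1,\dots,D_T$ is at most $U2^{-T}\le\beta/2$. With probability at least $1-\beta$, then, all the estimates are accurate and $D_T$ is empty.

In that event $Y_T=\{\tau:c_T(\tau)\ge s_T\}$. By Lemma 4.1, this is the best equilibrium for $u+b$ with $b=b_T-s_T$. Moreover $|b-\eta/2|\le4\zeta T=\eta/2$, so $0\le b\le\eta$. Members of $Y_T$ thus have $u(\tau,Y_T)\ge-\eta$, and nonmembers have $u(\tau,Y_T)<0$. Finally, the best equilibrium for $u$ is $0$-stable for $u+b$, so it is contained in $Y_T$. □

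### 4.3. How many respondents are necessary?

A standard packing argument shows that the dependence on $N$ is nearly optimal.

PROPOSITION 4.4. *Let $N\ge2$, $U\ge4$ and $\eta<1$. There is a game in which every $\varepsilon$-differentially private mediator needs at least*

$$\frac{N-1}{e^\varepsilon-1}\,\ln\frac{U-1}2$$

*respondents to announce, for every $P$ and with probability at least $1/2$, an $\eta$-equilibrium containing the best equilibrium.*

PROOF. Let $X=\{0,\dots,U-1\}$. Type $0$ always receives $-1$ from participating. Any other type receives $1$ if another participant shares her type, and $-1$ otherwise.

For $\tau\ne0$, let $P_\tau$ put mass $q=1/(N-1)$ on $\tau$ and the rest on $0$. Then $u(\tau,\{\tau\})\ge1-2/e>0$, while all other types have expected payoff $-1$ against every strategy. The only acceptable announcement is $\{\tau\}$.

Let $\pi_\tau$ be the probability of this announcement when all $M$ respondents have type $0$. The number $k$ of nonzero respondents under $P_\tau$ is binomial, so privacy gives

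$$\tfrac12\le\mathbb E[e^{\varepsilon k}]\,\pi_\tau\le\exp\big(Mq(e^\varepsilon-1)\big)\,\pi_\tau.$$

Sum over $\tau$ and use $\sum_\tau\pi_\tau\le1$. □

## 5. FURTHER DIRECTIONS

For bounded monotone games with $\log U=N^{o(1)}$, and constant privacy and accuracy parameters, we have shown that $N^{1+o(1)}$ respondents suffice for private coordination. Three questions remain open.

### 5.1. The remaining overhead

We have not closed the gap between the logarithmic overhead in Proposition 4.4 and the subpolynomial overhead in Theorem 4.3. Our proof loses a factor of four in samples at each lift, and a factor of $\lambda$ in the logarithm of the list size at each agreement. Is a polylogarithmic overhead possible? In Theorem 3.5, can the factor in the error be made independent of $H$?

### 5.2. Computation

The lifted statistics are enormous, and we use them only to bound sample size. It would be valuable to identify classes of crowd requirements, such as those given by small monotone formulas, for which the same bounds can be reached efficiently.

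### 5.3. Participation in the survey

Our respondents are a fair sample, and all receive the same guarantee $\varepsilon$. If people with stricter requirements decline to answer, the mediator learns an equilibrium for the population that did answer. Understanding how this bias affects the announcement would make the survey, like the database, endogenous.

## REFERENCES

AFZALI, M., ASHTIANI, H., BIE, A., KAMATH, G., LIU, P., MOUZAKIS, A., AND SINGHAL, V. 2026. Actually, all learnable distribution classes are privately learnable. *arXiv:2610.28878*.

ASI, H. AND DUCHI, J. 2020. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*.

ASI, H., ULLMAN, J., AND ZAKYNTHINOU, L. 2023. From robustness to privacy and back. In *ICML*.

BASSILY, R., DONAHUE, K., SEN, D., ZHAO, A., AND ZIANI, J. 2026. Data sharing with endogenous choices over differential privacy levels. *arXiv:2602.09357*.

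BATAGELJ, V. AND ZAVERŠNIK, M. 2002. Generalized cores. *arXiv:cs/0202039*.

BLUM, A., LIGETT, K., AND ROTH, A. 2013. A learning theory approach to noninteractive database privacy. *Journal of the ACM 60,* 2.

BORELL, C. 1982. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift 180*.

BROWN, G., LINDER, E., MAJID, M., AND SINGHAL, V. 2026. Privately estimating monotone statistics in polynomial time. *arXiv:2605.27912*.

BUN, M., KAMATH, G., STEINKE, T., AND WU, Z. S. 2019. Private hypothesis selection. In *NeurIPS*.

CUMMINGS, R., KEARNS, M., ROTH, A., AND WU, Z. S. 2015. Privacy and truthful equilibrium selection for aggregative games. In *WINE*.

CUMMINGS, R., LIGETT, K., RADHAKRISHNAN, J., ROTH, A., AND WU, Z. S. 2016. Coordination complexity: Small information coordinating large populations. In *ITCS*.

DWORK, C., MCSHERRY, F., NISSIM, K., AND SMITH, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

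GHOSH, A. AND LIGETT, K. 2013. Privacy and coordination: Computing on databases with endogenous participation. In *EC*.

HARDT, M. AND ROTHBLUM, G. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

HOPKINS, S., KAMATH, G., MAJID, M., AND NARAYANAN, S. 2023. Robustness implies privacy in statistical estimation. In *STOC*.

IMPAGLIAZZO, R., LEI, R., PITASSI, T., AND SORRELL, J. 2022. Reproducibility in learning. In *STOC*.

KEARNS, M., PAI, M., ROTH, A., AND ULLMAN, J. 2014. Mechanism design in large games: Incentives and privacy. In *ITCS*.

MATULA, D. AND BECK, L. 1983. Smallest-last ordering and clustering and graph coloring algorithms. *Journal of the ACM 30,* 3.

MCSHERRY, F. AND TALWAR, K. 2007. Mechanism design via differential privacy. In *FOCS*.

MOSSEL, E., OLESZKIEWICZ, K., AND SEN, A. 2013. On reverse hypercontractivity. *Geometric and Functional Analysis 23*.

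NISSIM, K., RASKHODNIKOVA, S., AND SMITH, A. 2007. Smooth sensitivity and sampling in private data analysis. In *STOC*.

ROGERS, R. AND ROTH, A. 2014. Asymptotically truthful equilibrium selection in large congestion games. In *EC*.

TALAGRAND, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS 81*.

TARSKI, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics 5,* 2.
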